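# The Time Dependent Traveling Salesman Problem: Integrality Gaps for Concave Position Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Time Dependent Traveling Salesman Problem (TDTSP), the cost of an arc varies with its position in the route. We study the worst-case quality of the position-indexed formulation of Picard and Queyranne when arc $(i,j)$ costs $h(t)d(i,j)$ in position $t$. Here $d$ satisfies the triangle inequality but may be asymmetric, and $h$ is nonnegative and concave. If $h$ is also monotone or symmetric, we prove that the Admissible Flow Constraints of Abeledo, Fukasawa, Pessoa and Uchoa bound the integrality gap by an absolute constant. After one round of disjunctions on the position of a city, the same holds for every nonnegative concave $h$. A system of polynomial size suffices, which gives a deterministic constant-factor approximation for the whole class. We also show that two weaker relaxations have unbounded gap on deliveryman instances. One of them contains every cut family that those authors proved or conjectured to define facets.

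## 1 Introduction

The TDTSP asks for a cheapest ordering of $n$ cities when the cost of a move depends on how many moves precede it. We start from the formulation of Picard and Queyranne [17], called PQ, and from the cuts introduced for it by Abeledo, Fukasawa, Pessoa and Uchoa [1]. We consider costs $h(t)d(i,j)$, with $d$ a possibly asymmetric metric and $h$ a nonnegative concave function of the position. There are three reasons for this study.

- **Concave weights describe many sequencing objectives.** Constant weights give the asymmetric TSP, and weights $n-t$ give the Traveling Deliveryman Problem (TDP). Weights $\min\{q,n-t\}$ give the sum of the $q$ largest arrival times. Two classical scheduling criteria, taken with metric sequence-dependent setups, have non-monotone weights. Earliness and tardiness around a freely chosen common due date [16] gives $\min\{\alpha t,\alpha'(n-t)\}$. The total absolute difference of completion times [15] gives $t(n-t)$. We obtain one constant-factor approximation for all concave weights.
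- **The good bounds obtained from PQ have lacked a worst-case guarantee.** The average root gap on the TSPLIB deliveryman instances of [1] is 0.6%. We prove that PQ with all Admissible Flow Constraints (AFCs) has constant gap when $h$ is concave and either monotone or symmetric. For arbitrary concave $h$, one round of disjunctions on the position of a city is enough.
- **Defining facets does not guarantee a good bound.** General AFCs are usually not facet-defining [1], yet they yield a constant gap. The other four families separated in [1], together with elimination of all cycles shorter than $\sqrt n$ and all valid inequalities of the asymmetric TSP, leave a gap of $\Omega(\sqrt n/\log n)$ on symmetric TDP instances.

Constant-factor approximations for the symmetric TDP are given in [6, 8], and LP-relative ones in [7, 18]. For the asymmetric TDP, Friggstad and Swamy [11] obtained a constant factor in quasi-polynomial time, and Blauth and Mousavi [5] did so in polynomial time. These two works are the closest to ours. Both index their formulations by elapsed time, and both add constraints that depend on guesses about an optimal route, so neither bounds the gap of a relaxation. We know of no earlier constant-factor guarantee in asymmetric metrics for a position-indexed relaxation, or for the non-monotone weights above. Our constant is large and has not been optimized.

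We borrow several ingredients. Joining partial routes of geometrically growing length goes back to [6], and the partial routes themselves come from a theorem of [11]. Counting near neighbors to find connecting cities is used in [5]. Our no-return constraints are those of Godinho, Gouveia and Pesneau [13]. Soulignac [19] uses interval versions of the lifted subtour elimination constraints and branches on the position of a city. The covering step rests on a coloring lemma of Asinowski et al. [2].

Section 2 fixes the notation. Section 3 defines the relaxations and states the main theorem, and Section 4 proves it. Section 5 gives the lower bounds. Three longer proofs are in the Appendix.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$, with $n\ge2$. The layered graph $G(n)$ has a node $(i,t)$ for each city $i$ and position $t\in\{1,\dots,n\}$. For $i\ne j$ and each *layer* $t\in\{1,\dots,n-1\}$, it has an arc $(i,j,t)$ from $(i,t)$ to $(j,t+1)$. A *path* is a sequence of $n$ cities in which consecutive cities differ. An *s-path* is a path that is a permutation of $N$.

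A *decomposition* of a vector $x$ is a probability distribution on paths that uses each arc $(i,j,t)$ with probability $x^t_{i,j}$. The vectors that have a decomposition are the unit flows from the first position to the last. The probability $y_i^t$ that city $i$ occupies position $t$ depends only on $x$. The linear relaxation $Q(n)$ of PQ consists of the unit flows with

$$\sum_{t=1}^n y_i^t=1,\qquad i\in N. \tag{1}$$

**Definition 1** *A concave instance has costs $c^t_{i,j}=h(t)d(i,j)$. The distances $d$ are nonnegative, vanish on the diagonal and satisfy $d(i,k)\le d(i,j)+d(j,k)$. The function $h$ is nonnegative and concave on $\{0,\dots,n\}$. It is called symmetric if $h(t)=h(n-t)$ for all $t$.*

All data and all points to be rounded are rational. The first city, the last city, or both may be prescribed. A tour through a depot and $n$ cities is then an s-path on $n+2$ cities whose ends are two copies of the depot. In this way the TDP of [1] is the concave instance with $h(t)=n+2-t$.

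Layer $t$ is *inside* an interval $I$ of positions if $t,t+1\in I$. Put $y_i(I)=\sum_{t\in I}y_i^t$, and let $L(I)$ be the sum of $d(i,j)x^t_{i,j}$ over the layers inside $I$. For $B\subseteq N$, let $\mathrm{out}_I(B)$ and $\mathrm{in}_I(B)$ be the flow that leaves and enters $B$ in those layers.

Let $B^+(u,\rho)=\{i:d(u,i)\le\rho\}$ and $B^-(u,\rho)=\{i:d(i,u)\le\rho\}$. An arc from $i$ to $j$ leaves $B^+(u,\rho)$ only if $d(u,i)\le\rho<d(u,j)$, and this range has length at most $d(i,j)$. Hence

$$\int_0^\infty \mathrm{out}_I(B^+(u,\rho))\,d\rho\le L(I). \tag{2}$$

The same bound holds for $\mathrm{in}_I(B^-(u,\rho))$.

We use the following result, which is Theorem 1.3 of [11] with parameter $3/4$. Its proof there is algorithmic.

**Theorem 1** [11] *There are an absolute constant $\beta$ and a polynomial algorithm with the following property. Let $V$ carry a possibly asymmetric metric and let $\sigma,\tau\in V$ be distinct. Suppose that a unit $\sigma$–$\tau$ flow of cost $L$ enters every nonempty subset of $V\setminus\{\sigma,\tau\}$ with value at least $3/4$. Then the algorithm finds a Hamiltonian $\sigma$–$\tau$ path of length at most $\beta L$.*

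## 3 No-Return and Hitting Constraints

We recall the AFCs from [1]. Add a source and a terminal to $G(n)$, joined to the first and last positions by arcs with values $y^1_i$ and $y^n_i$. Let $X$ be a connected set of nodes of $G(n)$ and let $E$ be a set of arcs entering $X$. An arc is *admissible* if some s-path enters $X$ by an arc of $E$ and next leaves $X$ by that arc. The AFC of $(X,E)$ says that $x(E)$ is at most the total value of the admissible arcs. It is *unitary* if $|E|=1$.

Only two consequences of the AFCs are needed.

**Definition 2** *A point $x\in Q(n)$ satisfies the no-return constraint of a city $w$ if it has a decomposition in which every path visits $w$ exactly once. Let $S\subseteq N$ and let $I$ be an interval with $|S|+|I|>n$. The point satisfies the hitting constraint of $(S,I)$ if it has a decomposition in which every path visits $S$ at some position of $I$.*

Different constraints may use different decompositions. The hitting constraints imply the Lifted Subtour Elimination Constraints (LSECs) of [1], which read

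$$\sum_{i\in S}y_i^1+\mathrm{in}_{[1,\,n-|S|+1]}(S)\ge1,\qquad \sum_{i\in S}y_i^n+\mathrm{out}_{[|S|,\,n]}(S)\ge1. \tag{3}$$

**Lemma 2** *A point of $Q(n)$ that satisfies all AFCs satisfies all no-return and hitting constraints.*

**Proof** Let $W$ be a set of nodes of $G(n)$, let $E_0$ be a set of arcs entering $W$, and let $E_1$ be a set of arcs leaving $W$. Suppose that every s-path entering $W$ by $E_0$ next leaves $W$ by $E_1$. We show that $x$ has a decomposition whose paths have the same property.

For $X\subseteq W$, let $E$ consist of the arcs of $E_0$ that enter $X$. Every arc admissible for $E$ either goes from $X$ to $W\setminus X$ or belongs to $E_1$. Summing AFCs over the components of $X$ shows that $x(E)$ is at most the value of the arcs of these two kinds that leave $X$. By the flow feasibility theorem [12], there is a flow $f\le x$ through $W$ that saturates $E_0$, enters only by $E_0$ and leaves only by $E_1$.

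Decompose $f$, and separately the remaining flow through $W$, into passages from an entering arc to a leaving arc. Join these passages and the arcs outside $W$ at the nodes outside $W$, where flow is conserved. This gives the required decomposition.

For the no-return constraint, let $W$ contain the nodes of all cities other than $w$. Let $E_0$ be the arcs from copies of $w$ into $W$, and let $E_1$ be the arcs from $W$ to the terminal. Every path then visits $w$ at most once, and by (1) exactly once.

For the hitting constraint, take $W=(N\setminus S)\times I$. Let $E_0$ be the arcs entering $W$ at the first position of $I$, and let $E_1$ be the arcs from $W$ to $S\times I$. The hypothesis on s-paths holds because $|I|>|N\setminus S|$. ∎

For each city $u$, order the cities by their distance from $u$, and also by their distance to $u$, breaking ties in a fixed way. The initial segments of these orders are the *neighbor sets*. There are at most $2n^2$ of them.

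**Definition 3** *Let $R$ be the set of points of $Q(n)$ that satisfy all no-return constraints and all hitting constraints in which $S$ is a neighbor set. Let*

$$R^+=\bigcap_{w\in N}\ \mathrm{conv}\bigcup_{t=1}^n\{x\in R: y_w^t=1\}.$$

Both sets contain every s-path, and $R^+\subseteq R$. Each constraint of Definition 2 can be written as a flow in two copies of $G(n)$, one used before the required visit and one after it. Thus $R$ has an extended formulation of polynomial size. So does $R^+$, by the construction of Balas [4] for unions of polytopes.

**Theorem 3** *Let $K=272(5\beta+576)$. Given a concave instance and a point $x\in R^+$, one can find in deterministic polynomial time an s-path of cost at most $K\,c(x)$. If $h$ is monotone or symmetric, it suffices that $x\in R$.*

The theorem also covers prescribed ends. We may assume that $h$ is not identically zero, so it is positive on all layers. Raise to a large common value all distances into the prescribed first city and out of the prescribed last city. The triangle inequality is preserved, and neighbor sets are taken in this new metric. If $x$ has the prescribed cities in their positions, its cost does not change. For a large enough value, of polynomial encoding length, every s-path of cost at most $Kc(x)$ has the prescribed ends.

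**Corollary 4** *Concave instances, with or without prescribed ends, admit a deterministic polynomial-time $K$-approximation.*

**Proof** Minimize $c$ over $R^+$, with the equations for any prescribed ends, and apply Theorem 3. ∎

**Corollary 5** *For the TDP on possibly asymmetric metrics, PQ with all AFCs has integrality gap at most $K$.*

**Proof** Extend a feasible point by the two copies of the depot. By Lemma 2 it satisfies the no-return constraints. Consider a hitting constraint $(S,I)$ of the extended instance. It holds trivially if $S$ contains a copy of the depot whose position is in $I$. Otherwise, deleting the copies from $S$ and their positions from $I$ removes at most two elements in total. What remains is a hitting constraint of the original instance, which holds by Lemma 2. The extended point therefore lies in $R$, and $h$ is monotone. ∎

## 4 Rounding Algorithm

We prove Theorem 3 by growing a route in both directions from the layers of largest weight. At each stage some cities are held back at each end, so that the route can be continued. The main difficulty is that the two ends may have very different numbers of positions left. A city that cannot be reached cheaply from one end must then sometimes be served at the other.

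Reversing the positions and transposing $d$ exchanges left and right and preserves $R$ and $R^+$. Each statement about one side therefore has a *mirror image*, which we use freely.

### 4.1 Levels

For a layer weight $\eta$, let $I(\eta)$ be the set of positions incident with layers of weight at least $\eta$. By concavity, this *level set* is an interval, and the layers inside it are exactly those of weight at least $\eta$.

Let $\eta_1$ be the largest layer weight for which $I(\eta_1)$ omits fewer than $n/6$ positions. Given $\eta_j$, put $\Lambda_j=2L(I(\eta_j))$, and let $I_j$ be the largest level set with $L(I_j)\le\Lambda_j$. If $I_j=[1,n]$, stop and put $J=j$. Otherwise let $\eta_{j+1}$ be the largest weight of a layer not inside $I_j$.

Write $I_j=[p_j+1,\,n-s_j]$. For $j\ge2$, the positions of $I_j\setminus I_{j-1}$ form *left block $j$* and *right block $j$*, either of which may be empty.

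The maximality of $I_j$ gives $\Lambda_{j+1}\ge2\Lambda_j$. Put $\Lambda_0=0$. The layers inside $I(\eta_j)$ that are not inside the previously chosen set $I(\eta_{j-1})$ contribute $(\Lambda_j-\Lambda_{j-1})/2\ge\Lambda_j/4$ to $L$. For $j=1$ we count all layers inside $I(\eta_1)$. Their weights are at least $\eta_j$, so

$$\sum_{j=1}^J\eta_j\Lambda_j\le4\,c(x). \tag{4}$$

Concavity and $h(0)\ge0$ give $h(t)\le(t/p)h(p)$ for $t\ge p\ge1$. Layers $1,\dots,p_{j-1}$ are not inside $I_{j-1}$. Together with the mirror image, this shows that for $j\ge2$, $\kappa\ge1$ and every layer $t$,

$$h(t)\le\kappa\eta_j\quad\text{if } t\le\kappa p_{j-1}\text{ or } n-t\le\kappa s_{j-1}. \tag{5}$$

Moreover, every layer has weight at most $12\eta_1$. Indeed, either $\eta_1$ is the largest weight, or the level set preceding $I(\eta_1)$ omits at least $n/12$ positions on one side and the same argument applies.

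### 4.2 Anchors

Let $A_j=\{w:y_w(I_j)\ge3/4\}$. Then $A_1\subseteq\dots\subseteq A_J=N$.

**Lemma 6** *An ordering $P_j$ of $A_j$ of length at most $\beta\Lambda_j$ can be found in polynomial time.*

**Proof** Add vertices $\sigma$ and $\tau$. Distances out of $\sigma$ and into $\tau$ are zero, and the other new distances have a large common value. Sum $x$ over the layers inside $I_j$. Feed its first position from $\sigma$ and drain its last position to $\tau$. This is a unit $\sigma$–$\tau$ flow of cost $L(I_j)$. By the no-return constraint of $w\in A_j$, it enters with value at least $3/4$ every set that contains $w$ and not $\sigma$.

Add an arc from $\tau$ to $\sigma$ of value one, and scale to obtain an Eulerian multigraph. In such a digraph, any vertex can be split off completely while preserving all local arc-connectivities among the other vertices [10, 14]. Split off the cities outside $A_j$, delete the added arc and undo the scaling. The cost does not increase, so Theorem 1 applies to $A_j\cup\{\sigma,\tau\}$. The splitting only certifies the bound and need not be computed. ∎

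A city outside $A_j$ has more than $1/4$ of its mass in the $p_j+s_j$ omitted positions. As $p_j+s_j<n/6$, we get $|A_j|\ge n-4(p_j+s_j)>2p_j+2s_j$.

The *left anchor* $\ell_j$ is the city with exactly $2p_j$ predecessors on $P_j$. The *right anchor* $r_j$ is the city with exactly $2s_j$ successors. Thus $\ell_j$ is at or before $r_j$. Let $S_j$ be the neighbor set of the $2s_j+1$ cities nearest from $r_j$. The final part of $P_j$ shows that

$$S_j\subseteq B^+(r_j,\beta\Lambda_j). \tag{6}$$

**Lemma 7** *For $j\ge2$, some city at or before $r_j$ on $P_j$ lies in $B^+(r_{j-1},\beta\Lambda_{j-1})$. For $k\le j$, we have $d(r_k,r_j)\le3\beta\Lambda_j$.*

**Proof** The last $2s_{j-1}+1$ cities of $P_{j-1}$ lie in that ball and belong to $A_j$. Only $2s_j$ cities follow $r_j$, which proves the first claim. It follows that $d(r_{j-1},r_j)\le\frac32\beta\Lambda_j$. Summing a geometric series gives the second claim. ∎

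The next lemma applies to the side that has at least as many omitted positions as the other.

**Lemma 8** *Suppose that $p_k\le s_k$, $S_k\subseteq B\subseteq N$ and $k<j$. In any decomposition of $x$, the probability that the path is outside $B$ somewhere in right blocks $k+1,\dots,j$ is at most $\mathrm{out}_{I_j}(B)$.*

**Proof** Let $t$ be the last position of $I_k$. Since $|S_k|+|I_k|>n$, there is a decomposition in which every path visits $B$ within $I_k$. Consequently $\mathrm{out}_{I_k}(B)\ge\sum_{i\notin B}y_i^t$.

In the given decomposition, a path counted in the statement is either outside $B$ at position $t$, or leaves $B$ between $t$ and the end of $I_j$. The first event has probability at most $\mathrm{out}_{I_k}(B)$. The second is bounded by the flow leaving $B$ in the later layers inside $I_j$. ∎

### 4.3 Search Radii

A city may have its mass spread thinly over many blocks. To reach it, the route must make a long jump at one of the corresponding stages. The following lemma chooses all these jumps together. Put $\delta=1/64$.

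**Lemma 9** *Let $F_2,\dots,F_J:[0,\infty)\to[0,1]$ be nonincreasing and integrable. For $1\le a<j\le J$, let $g(j,a)\ge0$ be monotone in $a$, in the same direction for all $j$. Call $(a,m,b)$ a demand if $a<m\le b\le J$ and*

$$\sum_{j=m}^bF_j(g(j,a))\ge\delta.$$

*There are radii $D_j\ge0$ with $\sum_j\eta_jD_j\le256\sum_j\eta_j\int_0^\infty F_j$ such that every demand has an index $j\in[m,b]$ with $D_j\ge g(j,a)$. Given the values $g(j,a)$ and $F_j(g(j,a))$, they can be found in polynomial time.*

The proof is in the Appendix. For $j\ge2$, define

$$F_j(D)=\min\Big\{1,\ \inf_{0\le\rho<D}\mathrm{out}_{I_j}\big(B^+(r_{j-1},\beta\Lambda_{j-1}+\rho)\big)\Big\},$$

$$F'_j(D)=\min\Big\{1,\ \inf_{0\le\rho<D}\mathrm{in}_{I_j}\big(B^-(\ell_{j-1},\beta\Lambda_{j-1}+\rho)\big)\Big\},$$

with $F_j(0)=F'_j(0)=1$. By (2), both integrals are at most $\Lambda_j$. Writing $z^+=\max\{z,0\}$, define also

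$$g(j,a)=\Big(\min_{k\le a}d(r_{j-1},r_k)-2\beta\Lambda_j\Big)^+,\qquad g'(j,a)=\Big(\min_{a\le k<j}d(r_k,\ell_{j-1})-\beta\Lambda_j\Big)^+.$$

The function $g$ is nonincreasing in $a$ and measures a jump from the right end back to an earlier right anchor. The function $g'$ is nondecreasing in $a$ and measures a jump from a right anchor to the left end.

Apply Lemma 9 to $(F,g)$, to $(F',g')$ and to the mirror images of both pairs. Let $D_j$ be the larger of the two radii obtained with $F_j$. Let $D'_j$ be the larger of the two obtained with $F'_j$. Then

$$\sum_{j\ge2}\eta_j(D_j+D'_j)\le1024\sum_j\eta_j\Lambda_j. \tag{7}$$

### 4.4 Construction of the Walk

Put $\gamma=4\beta+64$. Stage 1 follows $P_1$ from $\ell_1$ to $r_1$. For $j\ge2$, let $e_j$ be the first city of $P_j$ with

$$d(r_{j-1},e_j)\le D_j+\gamma\Lambda_j.$$

By Lemma 7, it is at or before $r_j$. *Right stage $j$* jumps from $r_{j-1}$ to $e_j$ and follows $P_j$ to $r_j$. *Left stage $j$* is the mirror image, with radius $D'_j$, and runs from $\ell_j$ to $\ell_{j-1}$. The walk consists of left stages $J,\dots,2$, then stage 1, then right stages $2,\dots,J$.

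A city is *caught on the right at stage $j\ge2$* if it is at or after $e_j$ on $P_j$. This holds for every city of $A_j$ within distance $D_j+\gamma\Lambda_j$ from $r_{j-1}$. The cities after $r_1$ on $P_1$ count as caught on the right at stage 1. Being caught on the left is the mirror notion.

A city caught on the right at stage $j$ is either visited in that stage or lies after $r_j$. In the latter case it is within distance $\beta\Lambda_j$ from $r_j$, so it is caught again at stage $j+1$. Since $s_J=0$, it is eventually visited on the right.

Now let $w\notin A_1$, and let $a$ be the last index with $w\notin A_a$. Then $w$ has mass more than $1/8$ on one side of $I_a$. Choose such a side and call it the *type* of $w$. For right type, the *deadline* $b$ is the first index such that $w$ has mass at most $1/16$ to the right of $I_b$. Thus $b>a$, and

$$w\text{ has mass more than }1/16\text{ in the last }s_{b-1}\text{ positions}. \tag{8}$$

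**Lemma 10** *Under either hypothesis of Theorem 3, a city $w$ of right type with deadline $b$ is caught on the right at a stage $j\le b$, or is caught on the left at a stage $j\ge2$ with $p_{j-1}\ge s_{b-1}$.*

**Proof** The city $e_{a+1}$ is at or before $r_a$ on $P_{a+1}$. So if $w$ is at or after $r_a$ on $P_{a+1}$, it is caught at stage $a+1\le b$. We may therefore assume that

$$d(w,r_a)\le\beta\Lambda_{a+1}. \tag{9}$$

Let $\Delta_j$ be the mass of $w$ in right block $j$. Then $\sum_{j=a+1}^b\Delta_j>1/16=4\delta$. Let $m$ be the first index with $\sum_{j=a+1}^m\Delta_j\ge2\delta$. It follows that $m\le b$ and $\sum_{j=m}^b\Delta_j>2\delta$.

For $j>a$ and $0\le\rho<g(j,a)$, we have

$$S_{j-1}\subseteq B^+(r_{j-1},\beta\Lambda_{j-1}+\rho)\subseteq N\setminus\{w\}. \tag{10}$$

The first inclusion is (6). If the second failed, (9) would give $d(r_{j-1},r_a)<g(j,a)+2\beta\Lambda_j$, contradicting the definition of $g(j,a)>0$.

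The following two inequalities suffice to catch $w$ on the right:

$$d(r_a,w)\le\beta\Lambda_a+64\Lambda_m,\qquad\sum_{j=m}^bF_j(g(j,a))\ge\delta. \tag{11}$$

Indeed, the second makes $(a,m,b)$ a demand for $(F,g)$. So there are $j\in[m,b]$ and $k\le a$ with $d(r_{j-1},r_k)\le D_j+2\beta\Lambda_j$. By Lemma 7 and $\Lambda_a\le\Lambda_j/2$,

$$d(r_{j-1},w)\le D_j+2\beta\Lambda_j+3\beta\Lambda_a+\beta\Lambda_a+64\Lambda_m\le D_j+\gamma\Lambda_j.$$

As $w\in A_j$, it is caught at stage $j$. We now consider three cases.

*Case 1: $x\in R$ and $h$ is monotone or symmetric.* Every level set has $p_k=s_k$ or $p_ks_k=0$. For $a\le k<b$, (8) gives $s_k\ge1$, and hence $p_k\le s_k$.

Apply Lemma 8 with the no-return decomposition of $w$. By (10), it gives $F_j(g(j,a))\ge\Delta_j$ for $m\le j\le b$. It also gives $\mathrm{out}_{I_m}(B^+(r_a,\rho))\ge2\delta$ whenever $\beta\Lambda_a\le\rho<d(r_a,w)$. Together with (2), these two facts imply (11).

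In the remaining cases $x\in R^+$. The indices $j$ with $a<j\le J$ and $p_{j-1}\ge s_{b-1}$ form a possibly empty interval $T$ starting at $a+1$. Put

$$\Phi=\sum_{j\in T}F'_j(g'(j,a)).$$

*Case 2: $\Phi\ge\delta$.* This is a demand for $(F',g')$. So there are $j\in T$ and $k\in[a,j-1]$ with $d(r_k,\ell_{j-1})\le D'_j+\beta\Lambda_j$. By (9) and Lemma 7,

$$d(w,\ell_{j-1})\le\beta\Lambda_{a+1}+3\beta\Lambda_k+D'_j+\beta\Lambda_j\le D'_j+\gamma\Lambda_j.$$

As $w\in A_j$, it is caught on the left at stage $j$, and $p_{j-1}\ge s_{b-1}$.

*Case 3: $\Phi<\delta$.* We prove (11). Write $x=\sum_ty_w^t\,x^{(t)}$, where $x^{(t)}\in R$ has city $w$ in position $t$ with value one.

A *rule* assigns to some positions $t$ an index $k(t)\in[a,b-1]$ such that $t$ is to the right of $I_{k(t)}$. Each rule defines a decomposition of $x$ as follows. If $k=k(t)$ is assigned, decompose $x^{(t)}$ using the hitting constraint of $S_k$ and the interval

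$$[\min\{p_k,s_k\}+1,\ n-s_k].$$

This interval has at least $n-2s_k$ positions, so the constraint belongs to $R$. Decompose the other points $x^{(t)}$ arbitrarily. A path with an assigned index $k$ is *diverted* if it does not visit $S_k$ within $I_k$.

We claim that, for every rule, the diverted paths have probability less than $\delta$. A diverted path visits $S_k$ at a position of $[s_k+1,p_k]$. This position belongs to a left block $j>k$, and

$$p_{j-1}>s_k\ge\max\{s_{j-1},s_{b-1}\}.$$

Thus $j\in T$, and the mirror image of Lemma 8 applies to level $j-1$.

Fix such a $j$. For $0\le\rho<g'(j,a)$, the ball $B^-(\ell_{j-1},\beta\Lambda_{j-1}+\rho)$ is disjoint from every $S_k$ with $a\le k<j$. Otherwise (6) would give $d(r_k,\ell_{j-1})\le\beta\Lambda_j+\rho$, contradicting the definition of $g'$. The ball contains the $2p_{j-1}+1$ cities nearest to $\ell_{j-1}$. By the mirror image of Lemma 8, the probability of visiting any of these sets $S_k$ in left block $j$ is at most $F'_j(g'(j,a))$. This bound is trivial when $g'(j,a)=0$. Summing over $j$ proves the claim.

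First use the rule $k(t)=a$ on right blocks $a+1,\dots,m$. With probability at least $2\delta-\delta$, the path visits $S_a$ and later $w$, both within $I_m$. By (6),

$$\delta\,\big(d(r_a,w)-\beta\Lambda_a\big)\le L(I_m)\le\Lambda_m.$$

This is the first inequality of (11).

Next use the rule $k(t)=j-1$ on right block $j$, for $m\le j\le b$. An undiverted path with $w$ in block $j$ leaves each ball in (10) within $I_j$. So these paths have probability at most $F_j(g(j,a))$. Summing over $j$ gives

$$\sum_{j=m}^bF_j(g(j,a))\ge\sum_{j=m}^b\Delta_j-\delta\ge\delta.$$

This is the second inequality of (11). ∎

### 4.5 Cost of the s-Path

**Proof of Theorem 3** Assign the cities from $\ell_1$ to $r_1$ on $P_1$ to their visits in stage 1. The other cities of $A_1$ are caught at stage 1. For each city outside $A_1$, fix one catch provided by Lemma 10 or its mirror image. Assign each caught city to its first visit on that side, at or after the stage of its catch. Skipping all other visits turns the walk into an s-path.

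A city assigned to a right stage later than $j$ is of one of three kinds.

1. Its fixed catch is at a stage at most $j$. Then it lies after $r_j$ on $P_j$. There are at most $2s_j$ such cities.
2. It has right type and deadline $b>j$. By (8), it has mass more than $1/16$ in the last $s_j$ positions. There are at most $16s_j$ such cities.
3. It has left type and deadline $b$, and is caught on the right at a stage $j'>j$ with $p_{b-1}\le s_{j'-1}\le s_j$. By the mirror image of (8), it has mass more than $1/16$ in the first $s_j$ positions. There are at most $16s_j$ such cities.

Hence at most $34s_{j-1}$ cities are assigned to right stages $j,\dots,J$.

Bound each arc of the s-path by the part of the walk that it replaces. An arc that replaces a step of right stage $j$ has its head among the last $34s_{j-1}$ positions. By (5), its weight is at most $34\eta_j$. The mirror statement holds on the left, and every weight is at most $12\eta_1$.

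Right stage $j$ has length at most $D_j+(\gamma+\beta)\Lambda_j$, and left stage $j$ has length at most $D'_j+(\gamma+\beta)\Lambda_j$. By (7) and (4), the total cost is at most

$$12\beta\eta_1\Lambda_1+34\sum_{j\ge2}\eta_j\big(D_j+D'_j+2(5\beta+64)\Lambda_j\big)\le68(5\beta+576)\sum_j\eta_j\Lambda_j\le K\,c(x).$$

Finally, $J<n$, and the levels, paths, radii and walk are computed from $x$ in polynomial time. ∎

## 5 Weaker Relaxations

In this section a TDP instance has a depot and $n$ cities. As in [1], the arc that follows the $t$-th city has weight $n-t+1$, for $0\le t\le n$. The depot arcs have values $y_i^1$ and $y_i^n$.

The first result shows that the hitting constraints cannot be dropped from $R$, even for linear weights.

**Theorem 11** *For infinitely many $n$, there are asymmetric metric TDP instances on which PQ with all no-return constraints has integrality gap $\Omega(\log n/\log\log n)$.*

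The second concerns the remaining tools of [1]. An *$r$-cycle* is a pair of visits to the same city $r$ positions apart. A *triangle clique constraint* bounds by one a sum of distinct variables whose arcs join three fixed cities. The cycle elimination constraints of [1] are unitary AFCs whose entering arc belongs to $G(n)$.

**Theorem 12** *For every square $n\ge256$, there are a symmetric metric TDP instance and a point $x\in Q(n)$ such that:*

1. *$x$ has a decomposition with no $r$-cycle for any $r<\sqrt n$;*
2. *the projection of $x$ that forgets positions lies in the asymmetric TSP polytope;*
3. *$x$ satisfies all triangle clique constraints and all LSECs;*
4. *$x$ satisfies all unitary AFCs whose entering arc belongs to $G(n)$;*
5. *the optimum is $\Omega(\sqrt n/\log n)$ times the cost of $x$.*

Both theorems are proved in the Appendix.

Some restriction on $h$ is needed in Corollary 4. Take a 3-Partition instance, which is strongly NP-complete [9], with $m$ bins of size $B$. Form $m$ clusters of $B$ cities, with distance zero inside clusters and one between them. Cut the positions into intervals whose lengths are the item sizes. Let $h$ be zero between consecutive intervals and one elsewhere. An s-path of cost zero exists exactly when the items can be packed. Arbitrary nonnegative weights therefore admit no finite approximation ratio unless P = NP.

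The disjunctions defining $R^+$ are used only in Case 3 of Lemma 10. We do not know whether the AFCs alone bound the gap for all concave weights.

## Appendix

### Proof of Lemma 9

Assume that $J\ge2$ and that $g$ is nonincreasing in $a$. For the other direction, reverse the order of the heights defined below.

Put $Z=256J$. For each $j$ and each $q\in\{1,\dots,Z\}$, consider the indices $a<j$ with $F_j(g(j,a))\ge q/Z$. If there are any, create a point in *column* $j$. Its *height* is the least such $a$, and its *price* is the corresponding value $g(j,a)$.

That price is at most the measure of $\{D:F_j(D)\ge q/Z\}$. Summing over $q$, the total price in column $j$ is at most $Z\int F_j$.

Consider a demand $(a,m,b)$. Each column $j\in[m,b]$ contains at least $\lfloor ZF_j(g(j,a))\rfloor$ points of height at most $a$, and each of them has price at least $g(j,a)$. In total there are at least $Z\delta-J=3J$ such points.

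We color some of the points with $J$ colors, by the method of [2]. Arrange the points from left to right by column, and insert them in order of increasing height. Break ties arbitrarily. We maintain two properties of the inserted points:

- every $3J-2$ consecutive points contain all colors;
- any two points of equal color have at least $J-1$ points between them.

Insert each point uncolored, which preserves the second property. If the first fails for some color, there is a maximal run of exactly $3J-2$ points without that color. By the second property, the colored points among its middle $J$ points have distinct colors. One of those $J$ points is therefore uncolored, and we give it the missing color. The two resulting runs have between $J-1$ and $2J-2$ points, so both properties hold for this color. Other colors are unaffected and are repaired in turn.

Once all points of height at most $a$ are inserted, those in columns $m,\dots,b$ are consecutive. Thus the points counted for a demand include every color.

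Give a point in column $j$ the cost $\eta_j$ times its price, and choose the color of least total cost. Let $D_j$ be the largest price of that color in column $j$, or zero if there is none. Every demand is met, and

$$\sum_j\eta_jD_j\le\frac ZJ\sum_j\eta_j\int F_j=256\sum_j\eta_j\int F_j.$$

There are $O(J^2)$ points, so the procedure is polynomial. ∎

### Proof of Theorem 11

Fix an integer $M\ge2$ and put $q_j=M^{M+2-j}$ for $1\le j\le M+1$. Divide the positions into consecutive intervals

$$H_1,T_1,H_2,T_2,\dots,H_M,T_M,H_{M+1},\qquad |H_j|=2q_j,\quad|T_j|=q_j.$$

Then $n\le6M^{M+1}$. The cities form classes $C_0,\dots,C_{M+1}$, whose sizes are fixed below.

Choose a *scenario* $k\in\{1,\dots,M\}$ uniformly. The path is in $C_j$ throughout $H_j$. For $j\ne k$, it is in $C_{j+1}$ throughout $T_j$. In $T_k$, it stays in $C_k$ for $q_k-M$ positions and spends the last $M$ positions in $C_0$.

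Let the size of each class be the expected number of positions spent in it. Thus $|C_0|=M$ and

$$|C_j|=2q_j+(q_{j-1}-q_j)+(q_j-M)/M,$$

where the second term is absent for $j=1$ and the third for $j=M+1$. These are integers. We have $|C_1|\ge2q_1$, and $|C_j|\ge q_{j-1}+q_j$ for $j\ge2$.

Fill each position with a uniformly random city of its class, different from the preceding city. Let $x$ be the resulting flow (see [3] for flows and their path decompositions). By symmetry within classes, $x\in Q(n)$.

**No-return constraints.** For a city of $C_0$, fill the $M$ positions of that class with a uniformly random permutation. This does not change the arc probabilities.

Now let $w\in C_j$ with $j\ge1$. Call the positions of $H_j$ other than its first and last *inner*. In each scenario, the number of other positions spent in $C_j$ is at most $q_1$ if $j=1$, and at most $q_{j-1}+q_j$ otherwise. It is therefore at most $|C_j|$.

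Given the scenario, mark exactly one position. Each non-inner position spent in $C_j$ is marked with probability $1/|C_j|$. With the remaining probability, mark a uniformly random inner position. By the definition of $|C_j|$, each inner position is marked with overall probability $1/|C_j|$.

Put $w$ at the marked position and fill the others as before, but without using $w$. An inner position has both neighbors in $C_j$ in every scenario. At other positions the marking probability is correct in each scenario separately. Hence all arcs incident with $w$ have their values in $x$. So do all other arcs, by symmetry within classes and because the flow between each pair of classes is unchanged. This proves the no-return constraint of $w$.

**Costs.** For distances, regard the depot as a member of $C_1$. Put $d(u,v)=1/q_j$ if $u\in C_j$ and $v$ is in a class of smaller index, and $d(u,v)=0$ otherwise. Since $1/q_j$ increases with $j$, the triangle inequality holds.

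In any tour, let $j$ be the largest class index that occurs before the first city of $C_0$, counting the depot. By then the tour has used an arc of length $1/q_j$. When it did so, all of $C_0$ was unvisited, and so was all of $C_{j+1}$ if $j\le M$. As $|C_{j+1}|\ge q_j$ and $|C_0|=q_{M+1}$, every tour costs at least 1.

In scenario $k$, only two arcs have positive length. The arc into $C_0$ has length $1/q_k$ and weight at most $1+M+6q_{k+1}\le8q_{k+1}$. The return arc has length $1/M$ and weight 1. Thus $c(x)\le9/M$, and the gap is at least $M/9=\Omega(\log n/\log\log n)$. ∎

### Proof of Theorem 12

Let $n=m^2$ with $m\ge16$. Take $m$ clusters of $m$ cities. Distances are zero within clusters and one otherwise, including to and from the depot. Put $\pi_t=1/2$ for $t\le4$, and

$$\pi_t=\min\{1/2,\ 32n/(n-t)^2\}\qquad\text{for }5\le t\le n-1.$$

In particular, $\pi_t=1/2$ in the last $8m$ layers. Set

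$$x^t_{i,j}=\frac{1-\pi_t}{n(m-1)}\ \text{ within clusters},\qquad x^t_{i,j}=\frac{\pi_t}{n(n-m)}\ \text{ between clusters}.$$

Then $y_i^t=1/n$ for all $i$ and $t$, so $x\in Q(n)$. Every arc of $G(n)$ satisfies

$$\frac{32}{n^3}\le\frac{\pi_t}{n^2}\le x^t_{i,j}\le\frac1{n(m-1)}. \tag{12}$$

**Cycles.** Start in a uniformly random cluster. In layer $t$, switch with probability $\pi_t$ to a uniformly random other cluster. Give each cluster an independent random order and read it cyclically on successive visits. By symmetry, this is a decomposition of $x$. Two visits to the same city are at least $m$ positions apart.

**Projection.** We have $m-1\le\sum_t\pi_t\le n-1$. Take one tour with $m-1$ cluster changes and one with $n-1$. Average each over all permutations that preserve the partition into clusters. The convex combination with $\sum_t\pi_t$ expected changes is the projection of $x$.

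**Triangle cliques.** By (12), all arcs joining three fixed cities have total value at most $6/(m-1)<1$.

**LSECs.** Let $s=|S|\ge2$. In each layer, equal amounts of flow enter and leave $S$. So (3) asks that the flow entering $S$ be at least $(n-s)/n$ in the first $n-s$ layers, and also in the last $n-s$ layers. This is immediate for $s\ge n-1$.

Put $z=\min\{s,n-s\}$. If $2\le z\le m/2$, then by (12) at most half the flow leaving a city of the smaller side stays in that side. Each layer therefore contributes at least $z/(2n)\ge1/n$, which is enough.

If $z>m/2$, layer $t$ contributes at least $\pi_ts(n-s)/n^2$. It suffices to show that $\sum\pi_t\ge n/s$ in each of the two ranges.

- If $s\ge n/2$, the first four layers and the last four layers each give a sum of 2.
- If $m/2<s<n/2$, the last $8m$ layers give $4m\ge n/s$. For the first range, put $s'=\max\{s,4m\}\le8s$. The $s'$ layers with $s'\le n-t<2s'$ each have $\pi_t\ge8n/s'^2$, so they give at least $8n/s'\ge n/s$.

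**Unitary AFCs.** Fix $e=(i,j,t)$. It suffices to find a random s-path through $e$ such that $x_e\Pr[f\text{ is used}]\le x_f$ for every later arc $f$. Indeed, after entering $X$ by $e$, such a path next leaves $X$ by an admissible arc.

If $t+2\le n$, choose the city in position $t+2$ uniformly from the cluster of $j$, excluding $i$ and $j$. Fill all other positions by a uniformly random permutation of the remaining cities. There are three kinds of later arcs.

- An arc of $G(n)$ used in layer $t+1$ lies within a cluster. It has probability at most $1/2$ and value at least $1/(2n(m-1))\ge x_e/2$.
- An arc of $G(n)$ in a later layer has probability at most $1/((m-2)(n-3))$. By (12), the required inequality follows from $n^2\le32(m-1)(m-2)(n-3)$.
- An arc to the terminal has value $1/n\ge x_e$.

**Costs.** We have $c(x)=n+2+\sum_t(n-t+1)\pi_t=O(n\log n)$. When a tour first enters its $k$-th cluster, at least $(m-k+1)m$ cities are unvisited. Every tour therefore costs at least $m^3/2=n^{3/2}/2$, and the ratio is $\Omega(\sqrt n/\log n)$. ∎
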